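# Occlusion-Limited Formation Control for Circular and Spherical Mobile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a large team can hold its shape when each robot is an opaque disk or ball of unit radius that senses only the silhouettes of the others. The robots are single integrators with bounded nominal speed, and a silhouette can be measured only if a fixed fraction of it is unobstructed. Performance is the small-signal $L^2$ gain from velocity disturbances and sensor noise to the shape error, taken modulo similarities. In the plane, every arrangement of $n$ robots has gain at least of order $\sqrt n$ under every causal controller, even a centralized one with unlimited sensing range. For square $n$, a triangular lattice attains this order with a gradient law in which neighbors exchange one scalar. In space, the best gain within a ball of radius $L$ has order $\max\{1,\sqrt n/L\}$, for all large $n$ and all $L$ above a constant multiple of $n^{1/3}$. It is attained by a hierarchical formation under a static law that needs no communication and no common frame.

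## I. INTRODUCTION

A formation controller can only correct the deformations that its sensors reveal. Rigidity theory decides whether all deformations are revealed [1], [2], and for camera-type measurements there are control laws with almost global convergence [1], [3]. For a large team one must also ask how strongly the deformations are revealed, and hence how much error a given amount of noise produces.

Chan, Jayawardhana and Garcia de Marina [4] model robots as disks. Each robot measures the two tangent bearings to its designated neighbors, and a gradient law on the subtended angles achieves local exponential convergence. The body of a robot is there a source of information. However, the same body also hides the robots behind it, so the available links depend on the arrangement. Occlusion in swarms has been studied by simulation [5], and its role in bird flocks is discussed in [6].

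Performance limits are well understood for a prescribed sparse graph. Dimension-dependent laws for lattice-like networks are derived in [7], [8]. In [9], the limits of relative sensing are expressed through the small eigenvalues of the sensing graph, without restricting the controller architecture. Bounded neighborhoods are shown to be fragile in [10], where enlarging them is studied as a remedy. For planar graphs of bounded degree, the $k$-th Laplacian eigenvalue is $O(k/n)$ [11], [12].

These results do not settle the question for cameras. Lines of sight may be long and may cross, and robots spread on a large circle have a complete visibility graph. A designer may therefore hope to escape the limits by a good arrangement. We optimize over the arrangement, the links and the controller together, and obtain the following contribution.

*For silhouettes of which a fixed fraction is visible, and for bounded nominal speeds, the optimal small-signal gain has order $\sqrt n$ in the plane (attained for square $n$) and order $\max\{1,\sqrt n/L\}$ in a ball of radius $L\ge Cn^{1/3}$ in space. Moreover, the $k$-th eigenvalue of the information matrix of every planar arrangement is $O(k/n)$.*

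In the plane, therefore, nothing improves on nearest-neighbor sensing in a lattice by more than a constant factor. Occlusion is the cause, since transparent disks can achieve a bounded gain. In space, a bounded gain is possible exactly when $L$ is at least of order $\sqrt n$. At constant density the optimum is $n^{1/6}$, whereas links of bounded length cannot do better than $n^{1/3}$. To our knowledge, these are the first limits for vision-based formations that hold over all arrangements.

Section II collects the tools, and Section III states the problem. Section IV proves the lower bounds, and Section V gives designs that attain them. Section VI contains two comparison examples, and Section VII concludes.

*Notation.* The Euclidean or operator norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(0,T)$. For a set, $|\cdot|$ is its measure. The standard basis vectors are $e_a$, and $B(x,\rho)$ is a closed ball. We write $\operatorname{avg}$ for the mean and $\operatorname{rms}$ for the root mean square over a finite index set. Positive constants $c,C$ may change between occurrences and never depend on $n$, $L$ or the arrangement.

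## II. PRELIMINARIES

### A. Shapes

Let $d\in\{2,3\}$, and let $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$ consist of distinct points. The *shape* $\mathcal S(p)$ is the set of images of $p$ under translations, rotations and positive scalings. It is an embedded manifold of dimension $4$ if $d=2$, and of dimension at most $7$ if $d=3$.

Its tangent vectors at $p$ have the form $(s(p_1),\dots,s(p_n))$, where $s$ is a *similarity field*: $s(x)=b+(\sigma I+\Omega)x$ with $\Omega^\top=-\Omega$. If $\Pi$ is the orthogonal projection onto the normal space, then
$$\operatorname{dist}(p+\delta,\mathcal S(p))=|\Pi\delta|+O(|\delta|^2).\tag{1}$$

### B. Two results from analysis

For an annulus $A=\{r_1\le|x-o|<r_2\}$ with $0\le r_1<r_2$, let $2A=\{r_1/2\le|x-o|<2r_2\}$. We use the planar case of a theorem of Grigor'yan, Netrusov and Yau [13, Thm. 1.1], which develops a method of Korevaar [14].

**Annulus theorem.** *There is an absolute constant $c_0>0$ such that, for every finite non-atomic Radon measure $\mathfrak m$ on $\mathbb R^2$ and every $k\ge1$, there are annuli $A_1,\dots,A_k$ with $\mathfrak m(A_l)\ge c_0\mathfrak m(\mathbb R^2)/k$ and with $2A_1,\dots,2A_k$ pairwise disjoint.*

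We also use Korn's inequality [15]. Let $\Omega\subset\mathbb R^2$ be a rhombus with side $\ell$ and angle $60^\circ$. If $V\in H^1(\Omega;\mathbb R^2)$ is $L^2$-orthogonal to the three infinitesimal rigid motions, then
$$\int_\Omega|V|^2\le C\ell^2\int_\Omega|\nabla V+\nabla V^\top|^2.\tag{2}$$

## III. PROBLEM SETUP

Robot $i$ occupies the body $B(p_i,1)$, so that the common radius is the unit of length. A configuration is *collision-free* if $d_{ij}:=|p_j-p_i|>2$ for all $i\ne j$. The dynamics are
$$\dot p_i=u_i+w_i,$$
where $w_i$ is an unknown disturbance.

As in [4], the camera is at the center of the robot. The *silhouette* of $j$ seen from $i$ is the set of unit vectors $e$ for which the ray from $p_i$ in direction $e$ meets body $j$. It is determined by its axis and its aperture,
$$\phi_{ij}(p)=(g_{ij},\theta_{ij}),\qquad g_{ij}=\frac{p_j-p_i}{d_{ij}},\qquad \theta_{ij}=2\arcsin\frac1{d_{ij}}.$$
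In the plane, these data are equivalent to the two tangent bearings. Differentiation shows that, for collision-free $p$ and $|\delta_j-\delta_i|\le 1/2$,
$$|\phi_{ij}(p+\delta)-\phi_{ij}(p)|\le C|\delta_j-\delta_i|/d_{ij}.\tag{3}$$

Let $S_{ij}$ be the set of directions in which body $j$ is the first body, other than $i$, that the ray meets. Fix $\eta\in(0,1]$. The pair $(i,j)$ is *$\eta$-visible* if $S_{ij}$ has at least the fraction $\eta$ of the measure of the silhouette. A silhouette has measure $\theta_{ij}\ge2/d_{ij}$ in the plane and $2\pi(1-\cos\frac12\theta_{ij})\ge\pi/d_{ij}^2$ in space. Hence an $\eta$-visible pair satisfies
$$|S_{ij}|\ge 2\eta/d_{ij}\quad(d=2),\qquad |S_{ij}|\ge\pi\eta/d_{ij}^2\quad(d=3).\tag{4}$$

A *controller* is any deterministic causal rule that selects a set $\mathcal E(t)$ of directed links and the inputs $u(t)$ from the measurements
$$y_{ij}=\phi_{ij}(p)+\nu_{ij},\qquad(i,j)\in\mathcal E(t),$$
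where $\nu$ is the sensor noise. We require that the closed loop has a unique solution. The controller may be nonlinear, dynamic and centralized. It may know $p(0)$, all identities and a common frame.

The *nominal run* $p^\circ(t)$ is the solution for $w=0$ and $\nu=0$. It need not be stationary. Fix $\bar v\ge0$. The controller is *admissible* if, in the nominal run, the configuration is always collision-free, all selected links are $\eta$-visible, and $|\dot p_i^\circ|\le\bar v$ for all $i$.

For a disturbed run from the same initial state, put $\operatorname{err}(t)=\operatorname{dist}(p(t),\mathcal S(p^\circ(t)))$. The *gain* is
$$\gamma=\sup_{T>0}\ \limsup_{\|(w,\nu)\|_\infty\to0}\ \frac{\|\operatorname{err}\|}{\|(w,\nu)\|}.$$
Consider a smooth, finite-dimensional, time-invariant controller at an equilibrium. By (1) and differentiability of the solution on finite horizons, $\gamma$ is then the $H_\infty$ norm of the linearized map $(w,\nu)\mapsto\Pi\delta$, where $\delta=p-p^\circ$.

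**Remark 1.** The signals $y_{ij}$ are the only information. In particular, the instants at which robots disappear behind one another are not treated as an additional noise-free signal. We impose no limit on range or resolution.

**Occlusion-limited Formation Control Problem:** Find the smallest order of $\gamma$ over all admissible controllers and all initial arrangements of $n$ robots with centers in a ball of radius $L$.

## IV. PERFORMANCE LIMITS

In this section, constants may depend on $\eta$ and $\bar v$. For a configuration with links $\mathcal E$ and for $x\in\mathbb R^n$, define
$$\mathcal D(x)=\sum_{(i,j)\in\mathcal E}\frac{(x_i-x_j)^2}{d_{ij}^2}.$$
We write $\mathcal D_t$ for this form at time $t$ of the nominal run. For a function $f$ on $\mathbb R^d$, let $f(p)=(f(p_1),\dots,f(p_n))$.

### A. Deformations that noise can hide

The first step is an indistinguishability argument, in the spirit of the linear analysis in [9].

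**Proposition 1.** *Let $x^1,x^2,x^3:[0,T]\to\mathbb R^n$ be Lipschitz and have disjoint supports at each time. Suppose that, for each $l$, we have $|x^l(t)|^2\ge N>0$ for all $t$ and*
$$\frac1T\int_0^T\Big(\mathcal D_t(x^l)+|\dot x^l|^2+\frac{|x^l|^2}{T^2}\Big)dt\le A.$$
*Then $\gamma^2\ge cN/A$.*

*Proof.* For $l\le3$ and $a\le d$, let $\delta(t)=\varepsilon(t/T)\,x^l(t)\otimes e_a$. Choose $w=\dot\delta$, and choose $\nu_{ij}=\phi_{ij}(p^\circ)-\phi_{ij}(p^\circ+\delta)$ on the nominal links and $\nu_{ij}=0$ otherwise. Along $p^\circ+\delta$, the measurements are exactly the nominal ones. The controller then produces the nominal links and inputs, so $p^\circ+\delta$ is the closed-loop solution. By (3), $\|(w,\nu)\|^2\le C\varepsilon^2TA$, and the inputs tend to zero uniformly as $\varepsilon\to0$.

Let $\Pi_t$ be the normal projection at $p^\circ(t)$. The $3d$ vectors $x^l(t)\otimes e_a$ are orthogonal, and the kernel of $\Pi_t$ has dimension at most $3d-2$. Therefore
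$$\sum_{l,a}|\Pi_t(x^l\otimes e_a)|^2\ge2N.$$
For some pair $(l,a)$ it follows that $\int_0^T(t/T)^2|\Pi_t(x^l\otimes e_a)|^2dt\ge cNT$. By (1) and Fatou's lemma, $\liminf_{\varepsilon\to0}\|\operatorname{err}\|^2/\varepsilon^2\ge cNT$. ∎

### B. The line-of-sight inequality

The next result is the only place where opacity enters the lower bounds. It bounds $\mathcal D$ by a Dirichlet integral in the plane and by a surface area in space. Counting lines one direction at a time is a classical device of integral geometry [16].

**Proposition 2.** *Let $p$ be collision-free, and let all links be $\eta$-visible. Let $f:\mathbb R^d\to[0,1]$ be Lipschitz, and let $\Lambda_f(x)$ be its Lipschitz constant on $B(x,3)$. Then*
$$\mathcal D(f(p))\le\frac{4\pi}\eta\int_{\mathbb R^2}\Lambda_f^2\quad(d=2),\qquad \mathcal D(f(p))\le\frac{32}{\pi\eta}\int_{\mathbb R^3}\Lambda_f\quad(d=3).$$

*Proof.* Fix a direction $e$. If the ray from $p_i$ meets another body, let $\sigma_i$ be its segment up to the first hit. Let $Z_i(e)$ be the open cylinder with axis $\sigma_i$ and radius $1/2$. Its cross-section has measure $\omega=1$ if $d=2$, and $\omega=\pi/4$ if $d=3$.

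*First*, these cylinders are pairwise disjoint. Suppose that $Z_i(e)$ meets $Z_k(e)$, with $e^\top p_i\le e^\top p_k$. Then $\sigma_i$ contains a point $x$ with $e^\top x=e^\top p_k$. The two axes are less than $1$ apart, so $|x-p_k|<1$. Thus $\sigma_i$ enters the interior of body $k$, which is impossible.

*Next*, let $e\in S_{ij}$ and $\Delta=|f(p_i)-f(p_j)|$. The length of $\sigma_i$ lies between $1$ and $d_{ij}$. Let $\lambda(y)$ be the Lipschitz constant of $f$ on $B(y,2)$. The variation of $f$ along $\sigma_i$ is at most $\int_{\sigma_i}\lambda$. So is its variation along the radius from the end of $\sigma_i$ to $p_j$, because this radius lies in $B(y,2)$ for every $y$ in the last unit of $\sigma_i$. Since $\lambda(y)\le\Lambda_f(x)$ whenever $|x-y|\le1/2$, we obtain
$$\Delta\le\frac2\omega\int_{Z_i(e)}\Lambda_f.$$
For $d=2$, the Cauchy–Schwarz inequality gives $\Delta^2\le4d_{ij}\int_{Z_i(e)}\Lambda_f^2$. For $d=3$, we use $\Delta^2\le\Delta$. With (4), this yields
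$$\frac{\Delta^2}{d_{ij}^2}\le\frac2\eta\int_{S_{ij}}\int_{Z_i(e)}\Lambda_f^2\quad(d=2),\qquad \frac{\Delta^2}{d_{ij}^2}\le\frac8{\pi^2\eta}\int_{S_{ij}}\int_{Z_i(e)}\Lambda_f\quad(d=3).$$

*Finally*, sum over the links. For fixed $i$ the sets $S_{ij}$ are disjoint, and for fixed $e$ the cylinders are disjoint. The set of all directions has measure $2\pi$ or $4\pi$, which gives the claim. ∎

Let $\mathbf 1_i\in\mathbb R^n$ be the indicator of robot $i$. Taking $f(x)=\max\{0,1-|x-p_i|\}$ shows that, in both dimensions,
$$\mathcal D(\mathbf 1_i)\le C.\tag{5}$$

### C. Lower bounds on the gain

**Lemma 1.** *Let $p$ be a collision-free planar configuration, and let $k\ge1$ be such that $\rho:=(c_0n/2k)^{1/2}\ge8$. There are functions $f_1,\dots,f_k:\mathbb R^2\to[0,1]$, nonzero on disjoint sets, with the following properties. Each $f_l$ is $4/\rho$-Lipschitz, satisfies $\int\Lambda_{f_l}^2\le80\pi$, and equals $1$ on $B(p_i,\rho/8)$ for at least $\rho^2$ robots $i$.*

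*Proof.* Apply the annulus theorem to the area measure on the union of the bodies. Each annulus has measure at least $2\pi\rho^2$. Increase its inner radius to $\rho$ if it is smaller. The resulting annulus $A_l$ has radii $\rho\le r_1<r_2$ and measure at least $\pi\rho^2$, so it meets at least $\rho^2$ bodies. The sets $2A_l$ remain disjoint.

Let $f_l$ be radial about the center of $A_l$. It rises linearly from $0$ to $1$ on $[r_1/2,3r_1/4]$, equals $1$ up to $5r_2/4$, and falls linearly to $0$ at $2r_2$. It equals $1$ within distance $\rho/4$ of $A_l$, and $\rho/4\ge1+\rho/8$.

Moreover, $\Lambda_{f_l}\le4/r_1$ on the concentric disk of radius $2r_1$. Elsewhere, $\Lambda_{f_l}\le4/(3r_2)$, and it vanishes beyond radius $3r_2$. Hence $\int\Lambda_{f_l}^2\le64\pi+16\pi$. ∎

**Theorem 1.** *For every $\eta$ and $\bar v$ there are $c>0$ and $n_0$ such that every admissible controller for $n\ge n_0$ robots satisfies the following.*

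1. *If $d=2$, then $\gamma\ge c\sqrt n$.*
2. *If $d=3$ and the initial centers lie in a ball of radius $L$, then $\gamma\ge c\max\{1,\sqrt n/L\}$.*

*Proof.* *First*, let $d=2$. Apply Lemma 1 to $p^\circ(0)$ with $k=3$, so that $\rho$ has order $\sqrt n$. Put $T=\rho/(8+8\bar v)$ and $x^l(t)=f_l(p^\circ(t))$. No robot moves more than $\rho/8$ before time $T$, so $|x^l|^2\ge\rho^2$. Proposition 2 gives $\mathcal D_t(x^l)\le C$. Also,
$$|\dot x^l|^2\le16n\bar v^2/\rho^2\le C,\qquad |x^l|^2/T^2\le n/T^2\le C.$$
Proposition 1 yields $\gamma^2\ge cn$.

*Next*, let $d=3$. Proposition 1 with $T=1$, three indicators $\mathbf 1_i$ and (5) gives $\gamma\ge c$. It therefore remains to treat the case in which $T:=\sqrt n/L$ exceeds a large constant.

We have $L\ge1$ and $n\le(L+1)^3$, so $T\le3L$. Up to time $T$, all centers thus stay in a ball $B'$ of radius $(1+3\bar v)L$. Sort the robots by the first coordinate of $p^\circ(0)$, and split them into five consecutive groups of size at least $\lfloor n/5\rfloor$. By volume, a slab of width $h$ initially contains at most $C(h+2)L^2$ centers. The first, third and fifth groups are consequently separated by gaps of width at least $cT^2-2$. For large $T$, this exceeds $2\bar vT+2$.

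*Finally*, take the smallest slab containing each of these three groups, widen it by $\bar vT$ on both sides, and intersect it with $B'$. Call the results $F_1,F_2,F_3$, and put
$$f_l(x)=\max\{0,1-\operatorname{dist}(x,F_l)\},\qquad x^l(t)=f_l(p^\circ(t)).$$
The supports are disjoint, and $|x^l|^2\ge\lfloor n/5\rfloor$. We have $\Lambda_{f_l}\le1$, and $\Lambda_{f_l}$ vanishes outside the $4$-neighborhood of $\partial F_l$. This neighborhood has volume at most $CL^2$, so $\mathcal D_t(x^l)\le CL^2$ by Proposition 2. At most $CL^2$ centers lie within distance $1$ of $\partial F_l$, so $|\dot x^l|^2\le CL^2$. Since $|x^l|^2/T^2\le L^2$, Proposition 1 gives $\gamma^2\ge cn/L^2$. ∎

### D. The planar information matrix

In the plane, the limitation affects the whole spectrum. For a fixed configuration and fixed links, let $R$ be the Jacobian of $(\phi_{ij})_{(i,j)\in\mathcal E}$. Let $\mu_1\le\dots\le\mu_{2n}$ be the eigenvalues of the information matrix $R^\top R$.

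**Theorem 2.** *Let $p$ be a collision-free planar configuration of $n\ge3$ robots with $\eta$-visible links.*

1. *For every $k\le2n$, we have $\mu_k\le Ck/n$.*
2. *Let a smooth, finite-dimensional, time-invariant controller with these links have an equilibrium at $p$ and finite gain. Let the components of $\nu$ be independent constant biases with mean zero and variance $\sigma^2$. Then, in the linearized loop with $w=0$,*
$$\lim_{t\to\infty}\tfrac1n\,\mathbb E|\Pi\delta(t)|^2\ge c\,\sigma^2\log n.$$

*Proof.* By (3), $|Rv|^2\le C(\mathcal D(x)+\mathcal D(x'))$, where $x,x'\in\mathbb R^n$ are the two coordinate vectors of $v$. If the vectors $x^l$ have disjoint supports, then each link touches at most two of the supports. Hence
$$\mathcal D\Big(\sum_l\beta_lx^l\Big)\le2\sum_l\beta_l^2\,\mathcal D(x^l).$$
For $k\le c_0n/128$, take $x^l=f_l(p)$ from Lemma 1. By Proposition 2, $\mathcal D(x)\le C(k/n)|x|^2$ on their span, and the min-max principle gives $\mu_k\le\mu_{2k}\le Ck/n$. For larger $k$, take $x^l=\mathbf 1_l$ and use (5) to obtain $\mu_{2n}\le C$. This proves the first claim.

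Since the gain is finite, the transfer matrix from $(w,\nu)$ to $\Pi\delta$ is stable. Let $G$ be its zero-frequency gain from $\nu$. In the linearized loop, the input $(\dot\delta,-R\delta)$ produces the deviation $\delta$ whenever $\delta(0)=0$. Taking $\delta(t)=\min\{t,1\}v$ shows that $GR=-\Pi$.

Let $v_k$ be orthonormal eigenvectors of $R^\top R$, and put $\beta_k=|\Pi v_k|^2\in[0,1]$. Then $\sum_k(1-\beta_k)=4$, and $\beta_k=0$ whenever $\mu_k=0$. The remaining vectors $Rv_k/\sqrt{\mu_k}$ are orthonormal, so
$$\operatorname{tr}GG^\top\ge\sum_{\mu_k>0}\frac{\beta_k}{\mu_k}\ge cn\sum_{k=1}^{2n}\frac{\beta_k}k\ge cn\sum_{k=5}^{2n}\frac1k.$$
The limit in the statement equals $\sigma^2\operatorname{tr}(GG^\top)/n$. ∎

## V. ORDER-OPTIMAL CONTROL DESIGN

Both designs have a stationary nominal run and fully visible links. They are thus admissible for every $\eta$ and $\bar v$.

### A. The plane

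Let $n=m^2$ with $m\ge2$. Place the robots on an $m\times m$ rhombus of the triangular lattice with spacing $3$, and link nearest neighbors in both directions. Every other center is at distance at least $3\sqrt3/2>2$ from a link, so the links are fully visible.

Neighbors exchange their measured apertures and use the average $\bar\theta_{ij}$. This removes the measurement mismatch studied in [17]. With $\theta^\star=2\arcsin\frac13$ and the measured bearings, we apply
$$u_i=\sqrt n\sum_{j:(i,j)\in\mathcal E}\psi(\bar\theta_{ij})\,g_{ij},\qquad\psi(\theta^\star)=0,\quad\psi'(\theta^\star)<0,\tag{6}$$
where $\psi$ is fixed and smooth near $\theta^\star$. Apart from the averaging and the factor $\sqrt n$, the gradient law of [4] has this form.

**Theorem 3.** *For this lattice, $\mu_k\ge ck/n$ for all $k\ge4$. Under (6), $\gamma\le C\sqrt n$, and the limit in Theorem 2(2) is at most $C\sigma^2\log n$.*

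*Proof.* Let $R_0$ have one row for each edge, with $(R_0v)_{ij}=g_{ij}^\top(v_j-v_i)$. Let $\lambda_1\le\dots\le\lambda_{2n}$ be the eigenvalues of $R_0^\top R_0$. The aperture rows of $R$ show that $R^\top R\succeq cR_0^\top R_0$.

Let $V$ be the piecewise affine interpolant of $v$ on the triangulated rhombus. On each triangle, the three entries of $R_0v$ determine $\nabla V+\nabla V^\top$. Hence
$$\int|\nabla V+\nabla V^\top|^2\le C|R_0v|^2,\qquad\int|V|^2\ge c|v|^2.$$
Cut the rhombus into $q^2$ similar pieces, and require $V$ to be orthogonal to the rigid motions on each piece. Under these $3q^2$ linear conditions, (2) gives $|v|^2\le C(n/q^2)|R_0v|^2$. Thus $\lambda_{3q^2+1}\ge cq^2/n$, and so $\lambda_k\ge ck/n$ for $k\ge4$. In particular, $\ker R_0$ consists of the rigid motions, which $\Pi$ annihilates.

The linearized loop is
$$\dot\delta=-c\sqrt n\,R_0^\top(R_0\delta-\bar\nu)+w,$$
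where $\bar\nu$ is a fixed multiple of the averaged aperture noise. It decouples along the singular vectors of $R_0$. Mode $k\ge4$ has gain $\lambda_k^{-1/2}\le C\sqrt{n/k}$ from $\bar\nu$, and gain $C/(\sqrt n\lambda_k)\le C\sqrt n$ from $w$. This bounds $\gamma$. The bias error per robot is at most $C\sigma^2n^{-1}\sum_{k\ge4}\lambda_k^{-1}\le C\sigma^2\log n$. ∎

### B. A hierarchical formation in space

In space, we arrange the robots in flat panels that watch one another through empty channels. We fix a large constant $M$, then a large integer $K\ge M$, and then a small $\alpha\le1/K$. Given a length $\ell_0$ and an integer $J\ge0$, put
$$\ell_j=K^{-j}\ell_0,\qquad\alpha_j=\alpha\,2^{-\min\{j,J-j\}},\qquad\rho_j=\alpha_j\ell_j\qquad(0\le j\le J).$$
The radii $\rho_j$ decrease with $j$. We assume that $\rho_J\ge1$.

*Cells.* The cells of generation $j$ are the $K^{3j}$ cubes of side $\ell_j$ that tile $[0,\ell_0]^3$. The cell of generation $0$ is the *root*, and those of generation $J$ are the *leaves*. Every cell $Q$ other than the root has a parent $Q^-$. Every cell has an *anchor* $x_Q\in Q$, to be chosen below.

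*Panels.* A cell of generation $j$ has three panels, with centers $x_Q+M\ell_je_a$ for $a=1,2,3$. The root has a fourth panel with center $x_Q+M\ell_0(1,1,1)$, so that its four centers form a regular tetrahedron.

For each panel, take a square grid of spacing $21$ through its center, in the plane orthogonal to $\zeta=(1,2,4)/\sqrt{21}$. The robots of the panel sit at the grid points within distance $\rho_j$ of the center. Their number $m_j$ lies between $c\rho_j^2$ and $C\rho_j^2$. Their bodies lie in the *panel ball*, the ball of radius $2\rho_j$ about the center.

*Links.* A robot of the root watches all robots in the other three root panels. A robot of any other cell $Q$ watches all robots in panels $1,2,3$ of $Q^-$. If the watched panel has generation $j$, the *beam* of the two panels is the closed $2\rho_j$-neighborhood of the segment joining their centers. We assign the beam to the watching cell. It is convex and contains both panel balls, so it contains all the corresponding lines of sight.

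If $Q$ has generation $j+1$, its robots lie within $3\ell_j$ of $x_{Q^-}$. They therefore see panel $a$ of the parent in directions $e_a+O(1/M)$. Root links have directions within $O(1/M)$ of the edges of the tetrahedron.

The next proof adapts the device of discarding bad cubes in a random construction, known from harmonic analysis [18].

**Lemma 2.** *For $M$ large, $K\ge M$ and $\alpha$ small in terms of $M$ and $K$, there are anchors and a set of retained cells with the following properties. The set contains the root, the parent of each of its other members, and at least half of the leaves. The robots of the retained cells are collision-free, and all their links are fully visible.*

*Proof.* In this proof, constants may depend on $M$ and $K$, but not on $\alpha$.

*First*, we consider nearby obstructions. For $M$ large, all link directions satisfy $|\zeta^\top g_{ik}|\ge1/7$. Any other center in the panel of $i$ or of $k$ is then at distance at least $3$ from the line through $p_i$ and $p_k$. Its body does not obstruct the link.

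Consider a beam of $Q$ and a panel of $Q$ or $Q^-$ that is not an end of this beam. The center of that panel differs from one end of the axis by a vector that makes an angle of at least $45^\circ-O(1/M)$ with the axis. If the watched panel has generation $j$, this vector has length at least $M\ell_j/K\ge M\rho_j$. For $M$ large, the panel ball therefore misses the beam.

Say that $Q'$ *obstructs* $Q$ if $Q'\notin\{Q,Q^-\}$ and a panel ball of $Q'$ meets a beam of $Q$. Two cells *conflict* if one obstructs the other. Each panel ball lies in a beam of its own cell. A family of cells without conflicts, closed under taking parents, is thus collision-free and has fully visible links.

*Next*, choose the anchors independently and uniformly in their cells. Call a cell *bad* if it conflicts with another cell of the same or an earlier generation. Discard all bad cells and their descendants. No conflict remains, and the root is retained.

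The beams of a cell of generation $h$ have radius at most $C\rho_h$ and lie within $C\ell_h$ of the cell. Consider two cells of generations $h\le j$. If one obstructs the other, the anchor of the obstructing cell lies within $C\rho_h$ of one of boundedly many lines. These lines depend only on other anchors. The probability of a conflict is therefore at most $C\rho_h^2/\ell_j^2$.

*Finally*, choose a leaf uniformly at random, and let $Q_j$ be its ancestor of generation $j$. Fix $h$, and put $t_h=\sqrt{\alpha_h}\,\ell_h$. We bound the probability that some $Q_j$ with $j\ge h$ conflicts with a cell of generation $h$.

- Let $\ell_j\ge t_h$. Only boundedly many cells of generation $h$ are close enough to $Q_j$. The geometric sum over these $j$ is at most $C\rho_h^2/t_h^2=C\alpha_h$.
- Let $\ell_j<t_h$. A conflict places the whole leaf within $Ct_h$ of the axis of a beam belonging to generation $h$. These neighborhoods have total volume at most $CK^{3h}t_h^2\ell_h=C\alpha_h\ell_0^3$. All these $j$ together thus contribute at most $C\alpha_h$.

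The leaf is discarded with probability at most $C\sum_h\alpha_h\le4C\alpha$. For small $\alpha$, this is at most $1/2$, so some choice of anchors retains half of the leaves. ∎

Once $M,K,\alpha$ are fixed, the formation lies in a ball of radius $C\ell_0$, and it has at least $cK^J\ell_0^2$ robots. A cell of generation $j$, together with all its descendants, has at most
$$N_j:=CK^{J-3j}\ell_0^2\tag{7}$$
robots, because $\sum_{h\ge j}K^{3(h-j)}m_h\le CK^{-3j}\ell_0^2\sum_{h\le J}K^h$.

### C. Control law for each robot

Let $G_{i1},G_{i2},G_{i3}$ be the means of the bearing vectors that robot $i$ measures to its three watched panels. Let $c^\star_{iab}$ be the value of $G_{ia}^\top G_{ib}$ in the target. We apply
$$u_i=M\ell_0\sum_{a<b}\big(G_{ia}^\top G_{ib}-c^\star_{iab}\big)(G_{ia}+G_{ib}).\tag{8}$$
This is a bisector law of the kind used in [2], [4], applied to mean bearings. Each robot can evaluate it in its own frame, and it needs to know only which panel an observed robot belongs to.

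Let $\mathcal W_i$ be the set of the $3m_j$ robots watched by $i$, where $j$ is their generation. Linearization at the target gives
$$\dot\delta_i=K^j\operatorname*{avg}_{k\in\mathcal W_i}B_{ik}(\delta_k-\delta_i)+\omega_i,\tag{9}$$
where, for $k$ in the $a$-th watched panel,
$$B_{ik}=\frac{3M\ell_j}{d_{ik}}\sum_{b\ne a}(G_{ia}+G_{ib})G_{ib}^\top\,(I-g_{ik}g_{ik}^\top).$$
The input $\omega_i$ collects the disturbance and the averaged noise. With $\nu_i=(\nu_{ik})_{k\in\mathcal W_i}$, the Cauchy–Schwarz inequality gives
$$|\omega_i|\le|w_i|+CM\ell_0|\nu_i|/\sqrt{m_j}.\tag{10}$$
The products $G_{ia}^\top G_{ib}$ are invariant under similarities. Hence the average in (9) vanishes on similarity fields.

Let $A_i=\operatorname{avg}_kB_{ik}$, and consider a robot outside the root. In units of $M\ell_j$ and with origin $x_{Q^-}$, it lies within $3/M$ of the origin. The watched robots lie within $1/M$ of $e_1,e_2,e_3$. Thus
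$$A_i=\sum_{a<b}(e_a+e_b)(e_a+e_b)^\top+O(1/M),$$
and the sum is at least $I$. In the same units, $B_{ik}$ is a function of $p_i$ with bounded derivative, and two robots of one cell are at most $2/K$ apart. For $M$ large and $i,i'$ in the same non-root cell, we therefore have
$$A_i+A_i^\top\succeq I,\qquad|B_{ik}|\le C_0,\qquad|B_{ik}-B_{i'k}|\le C_0/K,\tag{11}$$
where $C_0$ is an absolute constant.

### D. Error system

The root is a closed subsystem, and we treat it first. Put $I_{\rm root}=\operatorname{rms}_{i\in\rm root}\|\omega_i\|$.

**Lemma 3.** *For $M$ large, the root subsystem of (9) has seven zero eigenvalues, and all its other eigenvalues have negative real parts. If $\delta(0)=0$, there is a time-varying similarity field $s_t$ with $s_0=0$ such that $z_i=\delta_i-s_t(p_i)$ satisfies*
$$\operatorname*{rms}_{i\in\rm root}\|z_i\|+\operatorname*{rms}_{i\in\rm root}\|\dot z_i\|+\max_i\|\dot s_t(p_i)\|\le CI_{\rm root}.$$
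*The maximum is over the entire formation.*

*Proof.* Write the subsystem as $\dot\delta=\mathcal L\delta+\omega$, and let $P$ be the orthogonal projection onto the complement of the similarity fields on the root. Define $\mathcal L_\infty$ and $P_\infty$ by placing every robot at the center of its panel. The matrices $B_{ik}$ change by $O(1/M)$. So does a basis of the similarity fields, written in units of $M\ell_0$. Hence
$$|\mathcal L-\mathcal L_\infty|+|P-P_\infty|=O(1/M),$$
uniformly in $m_0$.

The operator $\mathcal L_\infty$ preserves two orthogonal subspaces. The first consists of the vectors with mean zero on each panel. There it acts on each robot by the negative definite matrix
$$-\frac1{2\sqrt2}\sum_{a<b}(g_a+g_b)(g_a+g_b)^\top,$$
where $g_1,g_2,g_3$ are the edge directions at the robot's vertex.

The second consists of the vectors that are constant on each panel. There $\mathcal L_\infty$ is the linearization of (8) for four points forming a regular tetrahedron with edge $\sqrt2$. Let $x_{ab}$ be the variation of the length of edge $ab$. By the law of cosines, the cosine at vertex $1$ between the edges $1a$ and $1b$ varies by $\frac1{\sqrt2}\big(\frac12x_{1a}+\frac12x_{1b}-x_{ab}\big)$. Distinct edge directions at a vertex have inner product $1/2$, so
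$$\sqrt2\,g_{12}^\top u_1=\tfrac32x_{12}+\tfrac54(x_{13}+x_{14})-\tfrac32(x_{23}+x_{24})-x_{34}.$$
Adding the corresponding term for vertex $2$ gives
$$-\sqrt2\,\dot x_{12}=3x_{12}-\tfrac14(x_{13}+x_{14}+x_{23}+x_{24})-2x_{34},$$
and likewise for the other edges. The right-hand side has three eigenvalues:

- $0$, when all $x_{ab}$ are equal, which is the scaling;
- $3/2$, twice, when opposite edges are equal and the total is zero;
- $5$, three times, when opposite edges have opposite values.

The map to the six edge variations is onto, and its kernel consists of the rigid motions. Thus $\mathcal L_\infty$ is Hurwitz modulo the similarity fields.

It follows that $P_\infty\mathcal L_\infty P_\infty-(I-P_\infty)$ is an orthogonal direct sum of one fixed Hurwitz matrix of order $12$ and copies of four fixed negative definite matrices. It has a quadratic Lyapunov function with bounds independent of $m_0$. For $M$ large, the same function serves for $P\mathcal LP-(I-P)$.

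Since $\mathcal L=\mathcal LP$, this proves the claim on the eigenvalues. Moreover, $z=P\delta$ obeys $\dot z=(P\mathcal LP-(I-P))z+P\omega$, which gives the bounds on $z$ and $\dot z$.

Let $s_t$ be the similarity field whose values on the root are $(I-P)\delta$. The values of $\dot s_t$ there are $(I-P)(\mathcal Lz+\omega)$, with root mean square norm at most $CI_{\rm root}$. The root lies close to a regular tetrahedron whose size is comparable to that of the whole formation. The maximum of an affine field over the formation is therefore bounded by a constant times its root mean square over the root. ∎

**Theorem 4.** *There are constants $C_1,C,n_0$ such that the following holds for all $n\ge n_0$ and $L\ge C_1n^{1/3}$. There is a collision-free formation of $n$ unit balls, with centers in a ball of radius $L$ and with fully visible links, whose shape is locally exponentially stable under (8) and whose gain satisfies*
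$$\gamma\le C\max\{1,\sqrt n/L\}.$$

*Proof.* *First*, we estimate the errors in the formation of Lemma 2, cell by cell. Define $z_i=\delta_i-s_t(p_i)$ for all robots. Then $z(0)=0$ and $|\Pi\delta|\le|z|$, and $z$ obeys (9) with $\omega_i$ replaced by $\tilde\omega_i=\omega_i-\dot s_t(p_i)$.

For a cell $Q$ of generation $j$, put
$$U_Q=\operatorname*{rms}_{i\in Q}\|z_i\|,\qquad X_Q=\operatorname*{rms}_{i,i'\in Q}\|z_i-z_{i'}\|+K^{-j}\operatorname*{rms}_{i\in Q}\|\dot z_i\|.$$
Here $i\in Q$ means that robot $i$ belongs to a panel of $Q$. For a cell $Q$ of generation $j+1$, whose robots watch the set $\mathcal W$, put
$$Y_Q=\operatorname*{rms}_{i\in Q,\,k\in\mathcal W}\|z_i-z_k\|,\qquad I_Q=K^{-j}\operatorname*{rms}_{i\in Q}\|\tilde\omega_i\|.$$
For $i,i'\in Q$ and $k\in\mathcal W$, equation (9) gives
$$\begin{aligned}
\tfrac d{dt}(z_i-z_k)&=-K^jA_i(z_i-z_k)+K^j\operatorname*{avg}_{l\in\mathcal W}B_{il}(z_l-z_k)+\tilde\omega_i-\dot z_k,\\
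\tfrac d{dt}(z_i-z_{i'})&=-K^jA_i(z_i-z_{i'})+K^j\operatorname*{avg}_{l\in\mathcal W}(B_{il}-B_{i'l})(z_l-z_{i'})+\tilde\omega_i-\tilde\omega_{i'}.
\end{aligned}$$
By (11), the system $\dot\xi=-K^jA_i\xi+\varphi$ with $\xi(0)=0$ satisfies $\|\xi\|\le2K^{-j}\|\varphi\|$. Also, (9) gives $\operatorname{rms}_{i\in Q}\|\dot z_i\|\le K^j(C_0Y_Q+I_Q)$. With an absolute constant $C_2$, we obtain
$$Y_Q\le C_2(X_{Q^-}+I_Q),\qquad X_Q\le C_2(Y_Q/K+I_Q).$$
Choose $K\ge\max\{M,64,2C_2^2\}$, and then choose $\alpha$ by Lemma 2. This gives the contraction
$$X_Q\le\tfrac12X_{Q^-}+CI_Q.$$
By Lemma 3, $X_{\rm root}+U_{\rm root}\le CI_{\rm root}$. Further, $U_Q\le Y_Q+U_{Q^-}$, except that $U_{Q^-}$ is replaced by $2U_{Q^-}$ when $Q^-$ is the root. Summing along the chain of ancestors yields
$$U_Q\le C\sum_{Q'\supseteq Q}I_{Q'}.\tag{12}$$

*Next*, we sum over the cells. Let $\iota=\|(w,\nu)\|$, and let $\iota_Q$ be the norm of the inputs of the robots of $Q$. By (10), $I_{\rm root}\le C\iota/\ell_0$. For $Q$ of generation $j\ge1$, (10), Lemma 3 and the bound $m_j\ge c\alpha_j^2\ell_j^2$ give
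$$I_Q\le\frac{C\iota_Q}{\alpha_j^2\ell_j}+CK^{-j}I_{\rm root}\le\frac C{\ell_0}\big((4K)^j\iota_Q+K^{-j}\iota\big).$$
Generation $j$ has at most $K^{3j}$ cells, so
$$\Big(\sum_{Q\text{ of generation }j}I_Q^2\Big)^{1/2}\le C(4K)^j\iota/\ell_0.$$
In (12), a cell of generation $j$ affects at most $N_j$ robots. By Minkowski's inequality, (7) and $K\ge64$,
$$\|\Pi\delta\|\le\|z\|\le C\sum_{j=0}^J\sqrt{N_j}\,\frac{(4K)^j\iota}{\ell_0}\le CK^{J/2}\iota\sum_{j\ge0}\Big(\frac4{\sqrt K}\Big)^j\le CK^{J/2}\iota.\tag{13}$$

*Finally*, we choose the size. Let $\ell_0=c_1\min\{L,\sqrt n\}$, with $c_1\le1$ so small that the formation fits in a ball of radius $L$ and the root has at most $n$ robots. Let $J\ge0$ be minimal such that the guaranteed number $cK^J\ell_0^2$ of robots is at least $n$. Then $K^J\ell_0^2\le Cn$, and hence
$$\rho_J=\alpha\ell_0K^{-J}\ge\alpha\ell_0^3/(Cn)\ge1$$
when $C_1$ and $n_0$ are large. The construction therefore applies.

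Remove robots, latest generations first, until exactly $n$ remain. The root is intact, and no remaining robot watches a removed one. The remaining robots thus form a closed subsystem, for which the bound on $\|z\|$ in (13) still holds. Consequently,
$$\gamma\le CK^{J/2}\le C\sqrt n/\ell_0\le C\max\{1,\sqrt n/L\}.$$

The linearization is block triangular. Its diagonal blocks are the root block of Lemma 3 and the Hurwitz matrices $-K^jA_i$. The target shape is a seven-dimensional manifold of equilibria, and it accounts for all zero eigenvalues. It is therefore locally exponentially stable. ∎

**Remark 2.** The scalar feedback coefficients in (6) and (8) grow in proportion to the diameter of the formation. Theorem 1 allows arbitrary coefficients. The stability statement is local, and we do not claim a region of attraction that is uniform in $n$.

## VI. COMPARISON EXAMPLES

### A. Transparent disks

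This example shows that the planar limit comes from occlusion and not from the area that the robots occupy. Place $n=m^2$ transparent disks on a square grid with spacing $3$, centered at the origin, and link all pairs. Let $q_i$ be $p_i$ rotated by $90^\circ$. Then $\sum_iq_iq_i^\top=\lambda I$ with $\lambda\ge cn^2$, and $d_{ij}^4\le Cn^2$.

Let $v$ be orthogonal to the translations and the scaling. Then $H=\sum_iv_iq_i^\top$ is symmetric. Removing row and column means from a matrix does not increase its Frobenius norm, so
$$\sum_{i,j}\big((q_i-q_j)^\top(v_i-v_j)\big)^2\ge\sum_{i,j}(q_i^\top v_j+q_j^\top v_i)^2=2\lambda|v|^2+2\operatorname{tr}H^2\ge2\lambda|v|^2.$$
The bearing rows of $R$ contribute the terms on the left divided by $d_{ij}^4$. Hence $|Rv|^2\ge c|v|^2$ and $\mu_4\ge c$. The centralized least-squares law $u=-R^+(y-\phi(p^\circ))$ then has bounded gain, in contrast with Theorem 1.

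### B. Short links in space

Consider a stationary spatial formation with $L\le Cn^{1/3}$ and links of bounded length, such as a cube-shaped lattice with nearest-neighbor sensing. There are $O(n)$ links. The three groups in the proof of Theorem 1 are separated by gaps of order $n^{1/3}$. We can thus use test functions with slope $O(n^{-1/3})$, for which $\mathcal D\le Cn^{1/3}$. Proposition 1 with large $T$ gives $\gamma\ge cn^{1/3}$ for every controller.

With the same order of volume, Theorem 4 gives $\gamma\le Cn^{1/6}$. At radius $\sqrt n$, it gives a bounded gain. This is the radius at which the total cross-section of the robots is comparable to that of the region they occupy, the regime called marginal opacity in the study of bird flocks [6].

## VII. CONCLUSIONS

We have determined the optimal order of the small-signal gain for formations of equal opaque robots with bounded nominal speed, when a fixed fraction of each measured silhouette must be visible. In the plane the order is $\sqrt n$, and for square $n$ a lattice attains it. In space the order is $\max\{1,\sqrt n/L\}$, and a static, communication-free law in local frames attains it on a hierarchical formation. It remains open whether the lower bounds persist when arbitrarily thin slivers of a silhouette can be measured at full accuracy.

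## REFERENCES

[1] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," arXiv:1408.6552.

[2] L. Chen, M. Cao, and C. Li, "Angle rigidity and its usage to stabilize planar formations," arXiv:1908.01542.

[3] F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, and D. V. Dimarogonas, "2-D directed formation control based on bipolar coordinates," arXiv:2108.00916.

[4] N. P. K. Chan, B. Jayawardhana, and H. Garcia de Marina, "Angle-constrained formation control for circular mobile robots," arXiv:2005.04694.

[5] F. Schilling, E. Soria, and D. Floreano, "On the scalability of vision-based drone swarms in the presence of occlusions," *IEEE Access*, vol. 10, 2022.

[6] D. J. G. Pearce, A. M. Miller, G. Rowlands, and M. S. Turner, "Role of projection in the control of bird flocks," *Proc. Natl. Acad. Sci. USA*, vol. 111, 2014.

[7] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, 2007.

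[8] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011.

[9] A. Sarlette and R. Sepulchre, "Control limitations from distributed sensing: Theory and Extremely Large Telescope application," arXiv:1304.6531.

[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[11] D. A. Spielman and S.-H. Teng, "Spectral partitioning works: Planar graphs and finite element meshes," *Linear Algebra Appl.*, vol. 421, 2007.

[12] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, 2011.

[13] A. Grigor'yan, Y. Netrusov, and S.-T. Yau, "Eigenvalues of elliptic operators and geometric applications," *Surveys in Differential Geometry*, vol. IX, 2004.

[14] N. Korevaar, "Upper bounds for eigenvalues of conformal metrics," *J. Differential Geom.*, vol. 37, 1993.

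[15] O. A. Oleinik, A. S. Shamaev, and G. A. Yosifian, *Mathematical Problems in Elasticity and Homogenization*. North-Holland, 1992.

[16] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[17] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," arXiv:1503.00812.

[18] F. Nazarov, S. Treil, and A. Volberg, "The $Tb$-theorem on non-homogeneous spaces," *Acta Math.*, vol. 190, 2003.
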